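# The Limits of Weighted Envy-Freeness for Consistent and Pareto Optimal Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that allocate indivisible items to weighted agents with additive valuations, and that are defined for every number of agents and all positive weights. A rule is *consistent* if, when some agents leave with their bundles, it divides the remaining items as before. We show that no consistent and Pareto optimal rule is weighted envy-free up to one item (WEF1), although any two of these three properties can be met.

More generally, consider positive envy guarantees that are nondecreasing in the weight ratio and reduce to EF1 for equal weights. We show that a consistent and Pareto optimal rule can provide such a guarantee if and only if maximizing Nash welfare with exponents $w_i^s$ provides it for some $s\ge0$. The guarantee therefore either promises heavier agents nothing beyond EF1, or lets an agent envy one who is $\rho$ times heavier by a factor of $2^{\rho^s}-1$, with $s>0$, even after an item is removed. Among consistent, Pareto optimal and weakly WEF1 rules, the best approximation of WEF1 at weight ratio $\rho$ is exactly $\rho/(2^\rho-1)$. We do not assume anonymity, continuity or welfarism.

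## 1 Introduction

A procedure for dividing resources is often applied to the same people more than once. Suppose that three laboratories of different sizes divide a set of instruments, and one of them moves away with its share. If the other two rerun the procedure on what is left, they should obtain the bundles they already hold, since otherwise one of them may have grounds to reopen the settlement. This requirement is called *consistency*, and it is a basic axiom in apportionment and bargaining [1, 10, 13].

With equal entitlements, consistency is compatible with fairness and efficiency. Maximum Nash welfare is envy-free up to one item (EF1) and Pareto optimal (PO) [3], and it is consistent under a fixed tie-breaking order.

For unequal entitlements, Chakraborty, Igarashi, Suksompong and Zick [6] introduced weighted EF1 (WEF1) and a weak variant (WWEF1), and analyzed three methods for any number of agents. Each has two of the three properties of interest here; we verify the consistency claims in Section 3.

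| Method | Properties |
|---|---|
| Weighted picking sequence | WEF1 and consistent |
| Market-based algorithm | WEF1 and PO |
| Maximum weighted Nash welfare (MWNW) | PO and consistent, but only WWEF1 |

In this article we ask whether one rule can combine these results and, if not, how much weighted fairness a consistent and PO rule can offer.

### 1.1 Our Contributions

All results concern additive valuations and rules defined for all finite sets of agents and all positive weights. We measure fairness by a function $\Gamma$: agent $i$ should value her bundle at least $\Gamma(w_i/w_j)$ times as much as agent $j$'s bundle without its best item. WEF1 corresponds to $\Gamma(r)=r$.

In Section 3 we compute a guarantee for Nash welfare with exponents $w_i^s$. In Section 4 we prove that these guarantees form the entire frontier (Theorem 4.3). A positive nondecreasing $\Gamma$ with $\Gamma(1)=1$ is attainable by a consistent and PO rule if and only if, for some $s\ge0$,
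$$\Gamma(\rho)\le\rho^s\quad\text{and}\quad\Gamma(1/\rho)\le\frac1{2^{\rho^s}-1}\qquad\text{for all }\rho\ge1.$$
In particular, WEF1 is unattainable. If EF1 is required between agents of equal weight, then so is every constant approximation of WEF$c$, for every constant $c$. If WWEF1 is required, then MWNW gives the best approximation of WEF1, even though that approximation is exponentially small.

These bounds follow from a structural result (Theorem 4.1). Take a consistent and PO rule that is EF1 between equals and responds to weights in a mild sense. Then there are exponents such that the rule selects every allocation of maximum positive Nash welfare, after an arbitrarily small perturbation of the instance.

### 1.2 Related Work

Chakraborty et al. [6] showed that MWNW fails WEF$c$ for every $c$. Chakraborty, Schmidt-Kraepelin and Suksompong [7] showed that Adams' method is the only divisor method whose picking sequence is WEF1. The consistency properties in [7] concern the picking order and differ from ours.

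The closest earlier results characterize unweighted maximum Nash welfare by EF1. Suksompong [12] did so among additive welfarist rules, and Yuen and Suksompong [15] among continuous, strictly increasing welfarist rules; see also [4, 5]. These results assume that the rule maximizes a function of the utilities. We make no such assumption, and most of our work goes into recovering an objective from consistency. Brandl, Suksompong and Teh [2] gave a characterization for binary valuations using other axioms.

The idea that consistency leads to separable objectives or to prices comes from divisible settings, notably the work of Lensberg [9, 10] and of Thomson and Zhou [14]. We also borrow a duplication argument from apportionment theory [1] and the idea of cyclic monotonicity from mechanism design [11].

## 2 Preliminaries

Agents and items are named by positive integers. An *instance* has a finite set $N$ of agents, a finite set $O$ of items, weights $w_i>0$, and additive valuations $v_i:2^O\to\mathbb R_{\ge0}$. An item is *private* to $i$ if only $i$ values it positively. Let $m_i(S)=\max_{o\in S}v_i(o)$, with $m_i(\emptyset)=0$.

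An allocation is a list of disjoint bundles, and it is *complete* if it assigns every item. It is PO if no allocation makes some agent better off and none worse off. A *rule* $f$ assigns a complete allocation to every instance, and may depend on names.

**Definition 2.1.** A rule $f$ is *consistent* if, whenever $A=f(I)$ and $\emptyset\ne S\subseteq N$, it returns $(A_i)_{i\in S}$ on the restriction of $I$ to the agents $S$ and the items $\bigcup_{i\in S}A_i$.

**Definition 2.2.** A rule *guarantees* $\Gamma:\mathbb R_{>0}\to\mathbb R_{>0}$ if its allocations satisfy $v_i(A_i)\ge\Gamma(w_i/w_j)\,(v_i(A_j)-m_i(A_j))$ for all distinct $i,j$.

EF1 [8] is the case $\Gamma\equiv1$. An allocation is *$\alpha$-WEF$c$* if for all $i,j$ there is $S\subseteq A_j$ with $|S|\le c$ and $v_i(A_i)/w_i\ge\alpha\, v_i(A_j\setminus S)/w_j$. It is *WWEF1* if for all $i,j$,
$$\frac{v_i(A_i)}{w_i}\ge\frac{v_i(A_j)}{w_j}-\frac{m_i(A_j)}{\min\{w_i,w_j\}}.$$

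To treat these notions together, say that $f$ has *rate* $\gamma>0$ with *slack* $c\ge0$ on $(w,w')$ if
$$v_i(A_i)\ge\gamma\,v_i(A_j)-c\,m_i(A_j)$$
holds in all its allocations whenever $i\ne j$, $w_i=w$ and $w_j=w'$.

**Definition 2.3.** A rule is *balanced* if it is EF1 between agents of equal weight. It is *weight-sensitive* if

1. it has some rate, with some slack, on every pair of weights; and
2. there are $\rho_0>1$, $\gamma_0>1$ and $c_0$ such that it has rate $\gamma_0$ with slack $c_0$ on $(\rho_0w,w)$ for every $w$.

A WWEF1 rule has rate $w/w'$ on $(w,w')$. It is balanced, and it is weight-sensitive with $\rho_0=\gamma_0=c_0=2$.

## 3 Picking Sequences and Maximum Nash Welfare

We begin with what can be achieved. In the weighted picking sequence, an agent minimizing $t_i/w_i$ picks a favorite remaining item, where $t_i$ counts her earlier picks. This rule is WEF1 [6]. If all ties are broken by name, it is also consistent: deleting some agents and their items changes neither the relative order of the other turns nor the item chosen in any of them.

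For $s\ge0$, let $\mathrm{Nash}_s$ first maximize the number of agents with positive utility, and then the product of $v_i(A_i)^{w_i^s}$ over these agents. Among the remaining allocations, it takes the lexicographically smallest list of item owners. Thus $\mathrm{Nash}_1$ is MWNW and $\mathrm{Nash}_0$ ignores the weights. Define an increasing bijection of $\mathbb R_{>0}$ by
$$h(x)=\min\Big\{x,\frac1{2^{1/x}-1}\Big\}=\begin{cases}x&\text{if }x\ge1,\\ 1/(2^{1/x}-1)&\text{if }x\le1.\end{cases}$$

**Theorem 3.1.** *The rule $\mathrm{Nash}_s$ is consistent and PO, and guarantees $\Gamma(r)=h(r^s)$.*

*Proof.* Pareto optimality is immediate. Replacing a sub-allocation by one that is better under the three criteria improves the whole allocation, which gives consistency.

For the guarantee we use single-item transfers, as in [3, 6]. We may assume that $i$ values at least two items of $A_j$. By PO, $j$ values them too. Hence $v_i(A_i)>0$, since otherwise a transfer would increase the number of positive utilities.

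Put $t=(w_j/w_i)^s$ and $\sigma_o=v_j(o)/v_j(A_j)<1$ for $o\in A_j$. Since transferring $o$ does not increase the product,
$$v_i(o)/v_i(A_i)\le\varphi(\sigma_o),\qquad\text{where }\varphi(\sigma)=(1-\sigma)^{-t}-1.$$
Remove an item $o^*$ of largest share, and let $\sigma\in(0,1/2]$ be the largest remaining share. The remaining shares sum to at most $1-\sigma$. As $\varphi$ is convex and $\varphi(0)=0$,
$$\frac{v_i(A_j\setminus\{o^*\})}{v_i(A_i)}\le(1-\sigma)\frac{\varphi(\sigma)}\sigma=1+\frac{(1-\sigma)^{1-t}-1}\sigma.$$
If $t\ge1$, then $(1-\sigma)^{1-t}$ is convex, so the right side is largest at $\sigma=1/2$, where it equals $2^t-1$. If $t\le1$, concavity bounds the right side by its limit $t$ at zero. ∎

## 4 Lower Bounds for Consistent and PO Rules

We now show that Theorem 3.1 cannot be improved. An *$\varepsilon$-perturbation* of an instance keeps the agents and weights, changes each value by at most $\varepsilon$, and adds for each agent private items of total value at most $\varepsilon$.

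**Theorem 4.1.** *Let $f$ be consistent, PO, balanced and weight-sensitive. There is a function $g:\mathbb R_{>0}\to\mathbb R_{>0}$ with the following properties.*

*(a) If $f$ has rate $\gamma$ on $(w,w')$, then $g(w)\ge\gamma\,g(w')$.*

*(b) Consider an instance in which every item is valued by someone. Let $B$ be a complete allocation maximizing $\prod_iv_i(B_i)^{g(w_i)}$, and suppose that this product is positive. For every $\varepsilon>0$, there is an $\varepsilon$-perturbation on which $f$ allocates the original items according to $B$.*

The proof is in Appendix A, and its outline is as follows. We surround the given agents with many heavy agents who act as a market. The rule then induces a demand for priced items, with $g(w)$ as a budget. Next we show that an agent with utility $u$ will pay about $g(w)\delta/u$ for a tiny item of value $\delta$, whatever the composition of her bundle. Finally, we use light agents to shrink an item gradually for one owner and grow it for another. Integrating the marginal prices along this path produces the objective $\sum_ig(w_i)\log u_i$.

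We apply the theorem to one family of examples.

**Lemma 4.2.** *Let $f$ and $g$ be as in Theorem 4.1. Given weights $w_1,w_2$ and an integer $c\ge1$, put $t=g(w_2)/g(w_1)$ and $a=(1+1/c)^t-1$. For every $\varepsilon>0$, there is a two-agent instance with these weights on which $v_1(A_1)\le1+2\varepsilon$, while agent 1 values $A_2$ at least $a-\varepsilon$ after any $c$ items are removed.*

*Proof.* Give agent 1 a private item of value 1. Add $c+1$ items, each worth $a$ to agent 1 and 1 to agent 2. Giving $k$ of them to agent 1 yields a Nash product that is an increasing function of $(1+ka)(1-\frac k{c+1})^t$. This expression is log-concave and equals 1 at $k=0$ and $k=1$, so $k=0$ is optimal among integers. Apply Theorem 4.1(b). ∎

**Theorem 4.3.** *Let $\Gamma:\mathbb R_{>0}\to\mathbb R_{>0}$ be nondecreasing with $\Gamma(1)=1$. Some consistent and PO rule guarantees $\Gamma$ if and only if there is $s\ge0$ such that $\Gamma(r)\le h(r^s)$ for all $r>0$.*

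*Proof.* Sufficiency is Theorem 3.1. For necessity, if $\Gamma\le1$ everywhere, take $s=0$.

Otherwise the rule is balanced and weight-sensitive, with rate and slack $\Gamma(w/w')$ on $(w,w')$. Theorem 4.1(a) and Lemma 4.2 with $c=1$ give $\Gamma(w/w')\le h(g(w)/g(w'))$. Writing $\psi(r)=\log h^{-1}(\Gamma(r))$, we obtain
$$\log g(rw)-\log g(w)\ge\psi(r)\qquad\text{for all }r,w>0.$$
Since $\psi(r)\ge0$ for $r\ge1$, the function $g$ is nondecreasing. Take $\rho,\rho'>1$, a positive integer $k$, and $k'=\lceil k\log\rho/\log\rho'\rceil$. Then
$$k\,\psi(\rho)\le\log\frac{g(\rho^k)}{g(1)}\le\log\frac{g((\rho')^{k'})}{g(1)}\le-k'\,\psi(1/\rho').$$
Letting $k\to\infty$ gives $\psi(\rho)/\log\rho\le-\psi(1/\rho')/\log\rho'$. Hence $s=\sup_{\rho>1}\psi(\rho)/\log\rho$ is finite, and $\psi(r)\le s\log r$ for every $r>0$. ∎

**Corollary 4.4.** *For any $\alpha\in(0,1]$ and integer $c\ge1$, no consistent, PO and balanced rule is $\alpha$-WEF$c$. In particular, no consistent and PO rule is WEF1.*

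*Proof.* Such a rule has rate $\alpha w/w'$ with slack $c\alpha w/w'$ on $(w,w')$. It is therefore weight-sensitive, and $g(\rho)/g(1)\ge\alpha\rho$. Lemma 4.2 with weights 1 and $\rho$ gives $1\ge(\alpha/\rho)((1+1/c)^{\alpha\rho}-1)$, which fails for large $\rho$. Every WEF1 rule is balanced. ∎

**Corollary 4.5.** *Let $\rho\ge1$ and $\alpha>\rho/(2^\rho-1)$. Every consistent, PO and WWEF1 rule violates $\alpha$-WEF1 on some two-agent instance with weights 1 and $\rho$. On the other hand, MWNW is $\frac\rho{2^\rho-1}$-WEF1 whenever all weight ratios are at most $\rho$.*

*Proof.* Applying Theorem 4.1(a) in both directions gives $g(w)/g(w')=w/w'$, so the first claim follows from Lemma 4.2. The second follows from Theorem 3.1, since $t/(2^t-1)$ is decreasing. ∎

## 5 Discussion and Future Work

WEF1 and PO allocations always exist [6], but we have shown that they cannot be selected consistently. The poor WEF1 performance of MWNW is shared by every consistent, PO and WWEF1 rule.

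Although the violations occur in two-agent instances, our proof uses auxiliary instances with many agents and extreme weights. We do not know whether the impossibility persists for rules defined only for boundedly many agents, or only for two fixed weights. It is also open whether the perturbation in Theorem 4.1 can be avoided, and what the frontier becomes if EF1 between equals is relaxed.

## A Proof of Theorem 4.1

Fix a rule $f$ satisfying the hypotheses. In all constructions, unspecified values are zero.

### A.1 Markets

A *market* is an instance with prices $p_o\ge0$ in which every *free* item, meaning one of price zero, is valued by someone. Allocations may be incomplete, and unallocated items are *unsold*. The *cost* $p(A)$ is the total price of the allocated items. The *excess* of a bundle is its total price minus its largest price, and is zero for the empty bundle.

**Lemma A.1.** *One can assign to every market $J$ an allocation $D(J)$, its outcome, such that all free items are allocated, agents hold only items they value, and every rate of $f$ holds for $D$ with the same slack. Moreover:*

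- *(M0) If all items are free, then $D(J)=f(J)$.*
- *(M1) Let $J'$ arise from $J$ by deleting some agents with their bundles in $D(J)$, deleting some unsold items, and lowering the prices of some allocated items, possibly to zero. Then $D(J')$ is the restriction of $D(J)$.*
- *(M2) No allocation of lower cost than $D(J)$ makes every agent at least as well off.*
- *(M3) The supremum of the excess of an agent of weight 1, over all outcomes, is positive and finite.*

*Proof.* **Removing names.** A *template* is an instance in which some agents and items are unnamed and are instead listed in a linear order. Fix a free ultrafilter $\mathcal U$ on the positive integers. Name the listed objects $a_1,\dots,a_k$, apply $f$, and take the iterated limit $\lim_{a_1\to\mathcal U}\cdots\lim_{a_k\to\mathcal U}$. The limit exists because there are finitely many allocations, and name clashes do not affect it.

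A limit over an unused variable can be dropped, and finitely many such iterated limits are attained simultaneously by a single naming. Hence $f$, extended to templates, is PO, has the same rates, and is consistent, where restrictions inherit the order.

**Choosing a scale.** Consider unnamed agents of increasing weights, followed by $k$ unnamed *tokens* that everyone values at 1. We claim that adding a token raises one agent's count by one and changes no other count. To see this, duplicate every agent and divide $2k+1$ tokens. By balance, the counts of twins differ by at most one. The poorer twins hold at most $k$ tokens in total, and the richer twins at least $k+1$. Switching twins one at a time passes through the totals $k$ and $k+1$, and consistency gives the claim.

Fix an integer $y_0\ge3$ with $y_0>c_0/(\gamma_0-1)$, and take the weights $1,\rho_0,\dots,W_\nu=\rho_0^\nu$. Since the first agent has a positive rate toward the others, her count is unbounded in $k$. It therefore equals $y_0$ for some $k$. Let $\theta_\nu$ be the last agent's count for this $k$. Each count is at least $\gamma_0$ times the preceding one minus $c_0$, so $\theta_\nu\to\infty$. Consistency and the claim for two agents give:

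($*$) When agents of weights 1 and $W_\nu$ share tokens, the first has at most $y_0$ if the second has fewer than $\theta_\nu$, and at least $y_0$ if the second has more than $\theta_\nu$.

**Defining $D$.** For each item $o$ of $J$ with $p_o>0$, in order of names, add two unnamed *keepers* of weight $W_\nu$ and then $2\lfloor\theta_\nu/p_o\rfloor$ unnamed tokens. These keepers value $o$ and each of these tokens at 1. Let $D_\nu(J)$ be what $f$ gives the agents of $J$, and put $D(J)=\lim_{\nu\to\mathcal U}D_\nu(J)$. Everything except (M1)–(M3) is immediate.

**A larger template.** Fix $J$, and $J'$ as in (M1). Choose $\varepsilon>0$ and then $\zeta>0$ small in terms of their prices. Choose a large $\nu$ for which $D_\nu$ agrees with $D$ on both markets, and write $\theta=\theta_\nu$. Finally, choose a large $K$.

A *stall of price $p$* has $2K$ keepers of weight $W_\nu$ and $K(2k+1)$ tokens that they value at 1, where $k=\lfloor\theta/p\rfloor$. Add the following unnamed objects to $J$:

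- for each item $o$ with $p_o>0$, a stall of price $p_o$ whose keepers also value $o$ at 1, and a second such stall at its price in $J'$ if that price is lower but positive;
- a stall of price $\zeta$, whose tokens we call *coins*;
- stalls of prices 2 and $1/2$, each with a *guest* of weight 1 who values its tokens at 1;
- for each stall except the coin stall, two *brokers* of weight $W_\nu$ who value a coin at $\zeta$ and a token of that stall at $(1-\varepsilon)p$ and $(1+\varepsilon)p$, respectively;
- an *auditor* of weight 1 who values a coin at $\zeta$, a token of the guest's stall of price 2 at 3, and each item $o$ of $J$ at $p_o/2$.

List the stalls of items in order of item names. Within a stall, list any guest first, then the keepers, then the tokens. Apply $f$.

By PO, everything is held by someone who values it. The counts of a stall's keepers differ by at most one, and the poorest keeper has at most $k$. Her rates bound the number of the stall's tokens held by non-keepers, independently of $K$. So each keeper holds $k$ or $k+1$ objects, and there are many keepers of each kind.

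By balance, the first broker of a stall has utility at least $\theta-\zeta$, and his tokens contribute at most $(1-\varepsilon)(\theta+p)$. For large $\theta$, his coins are thus worth more than $p$. The second broker has utility at least $(1+\varepsilon)(\theta-p)$, and his coins contribute at most $\theta+\zeta$. Thus he holds a token.

Consequently, without harming a broker, anyone can *sell* a token for coins worth at least $(1-\varepsilon)p-\zeta$, or *buy* one for at most $(1+\varepsilon)p+\zeta$. Keepers are indifferent between their item and a token. So the item can be sold on the same terms, and can be bought on the same terms if one of them holds it.

By PO, no such trades leave a surplus of coins while harming nobody. In particular, no item of $J$ is held by the auditor or by a keeper of a second, cheaper stall.

**Properties (M1) and (M2).** For each priced item, choose two keepers of its stall who together hold $2k$ tokens, including the item's holder if that is a keeper. Restricting to these keepers and the agents of $J$ shows that the latter receive $D(J)$.

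For $J'$, do the same, omitting the deleted agents and the stalls of deleted or free items, and using the cheaper stalls where appropriate. This proves (M1). An allocation violating (M2) could be reached by selling and buying with a surplus of coins, which proves (M2).

**Property (M3).** By ($*$), the guest at price 2 holds at most $y_0$ tokens, so the auditor holds at most $y_0+1$. His coins are worth less than 3, since otherwise he could profitably buy a token. His utility is therefore at most $3y_0+6$. By balance, every agent of $J$ with weight 1 has excess at most $6y_0+12$.

For positivity, let $J$ have one agent of weight 1 and more than $24y_0+49$ items of value 1 and price $1/4$. In the larger template, let her also value the tokens of the guest's stall of price $1/2$ at 1. The conclusions about keepers, trades and the auditor remain valid, so she does not hold all items of $J$.

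She therefore holds no token, as she could sell it and buy an item. Hence she receives $D(J)$, by the restriction above. By ($*$) that stall's guest holds at least three tokens, so by balance she holds at least two items. ∎

### A.2 Budgets

Let $g(w)$ be the supremum of the excess of an agent of weight $w$ over all outcomes. We call it her *budget*.

**Lemma A.2.** *(a) If $f$ has rate $\gamma$ on $(w,w')$, then $g(w)\ge\gamma g(w')$. All budgets are positive and finite, and $g(\rho_0^\nu)$ tends to $\infty$ as $\nu\to\infty$ and to $0$ as $\nu\to-\infty$.*

*(b) Suppose that a single agent of weight $w$ faces items of equal positive value whose prices are below $\lambda$ and whose total excess exceeds $g(w)$. Then she takes at least $g(w)/\lambda-2$ of them.*

*Proof.* (a) A *witness* is a market whose single agent $j$ takes all items. By (M1), witnesses suffice to define $g$.

Given a witness, add an *imitator* $i$ who values each of its items $o$ at $(1-\varepsilon)p_o$. Offer her a large supply of private items of value and price $\zeta$, where $\zeta<\varepsilon p_o$ for all positive $p_o$. If she holds an item $o$ of the witness, then by (M2) less than $p_o$ of her supply is unsold, so her spending on it is as large as we wish. Otherwise $j$ keeps all her items by (M1). If $f$ has rate $\gamma$ with slack $c$ on $(w_i,w_j)$, then $i$ spends at least
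$$(1-\varepsilon)\big(\gamma\,p(A_j)-c\max_{o\in A_j}p_o\big)$$
on her supply.

First take $w_i=w_j=w'$ and $\gamma=c=1$. After making any witness items that $i$ holds free, we see that $g(w')$ is approached by witnesses with arbitrarily small prices. Using these witnesses with $w_i=w$ gives $g(w)\ge\gamma g(w')$, also if $g(w')=\infty$. The other claims follow from (M3) and weight sensitivity.

Since budgets are finite, an imitator with a large supply never holds a witness item. In particular, $g(w)$ is approached by witnesses that avoid any given finite set of names.

(b) Suppose that she takes $y$ items. Add a witness and an imitator, both of weight $w$. Add also many *decoys* of price $\lambda$, which our agent values like her own items and the imitator values at $\lambda+\zeta$.

By the definition of $g$, neither the agent's items nor the decoys can be exhausted. By (M2) she holds no decoy, so by (M1) she holds $y$ items. By balance, the imitator holds at most $y+1$ decoys. Her private items are worth at most $\lambda$, since otherwise she could replace some of them by a cheaper decoy. Thus $(y+2)(\lambda+\zeta)$ is at least $1-\varepsilon$ times the witness's excess. Now take limits. ∎

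Part (a) proves Theorem 4.1(a).

### A.3 Demand for Small Items

Fix a unit $\delta>0$. Until Lemma A.7, all values are integers when measured in this unit. Consider an agent with budget $b$, and fix a sequence of private items of value 1, her *dust*, leaving infinitely many names unused. A *stock* offers the first $M$ of them at prices $0<\pi_1<\dots<\pi_M$. By (M2), she takes a prefix. Write $\Pi(k,l]=\sum_{k<t\le l}\pi_t$, and write $L+o$ for $L\cup\{o\}$.

**Lemma A.3.** *Let $J$ and $J'$ differ only in this agent's stocks, with prices $\pi$ and $\pi'$. Suppose that she takes $y$ dust items in $J$ and $y'\ge y$ in $J'$. If the stock of $J$ has at least $y'$ items and $\pi_t\le\pi'_t$ for $y<t\le y'$, then $D(J)=D(J')$.*

*Proof.* Make the first $y$ dust items free, price the next $y'-y$ by $\pi$, and delete the rest. This market arises from both $J$ and $J'$ as in (M1). ∎

Call a stock *long* if $(M-1)\pi_1>b$. The agent takes at most $b/\pi_1+1$ dust items, so she cannot exhaust a long stock.

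Suppose that she is alone with a long stock and a set $L$ of free non-dust items. By Lemma A.3, she takes no more dust from a long stock priced entirely above another. Call $\lambda$ *exceptional* if her demand varies among long stocks priced in arbitrarily small neighborhoods of $\lambda$. Each exceptional price accounts for a drop of at least one in demand, so only finitely many lie above any positive bound. At any other $\lambda$, denote her demand by $y_L=y_L(\lambda)$.

Call $\lambda$ *generic* if it is exceptional for no $L$, both for our agent and for a fixed sequence of auxiliary agents of weights $\rho_0^\nu$, each with her own dust. This excludes countably many prices.

Fix a generic $\lambda$. Through Lemma A.6, all stocks are sufficiently long and priced sufficiently near $\lambda$. By (M1), an agent who holds the non-dust set $L$ in any market then holds $y_L$ dust items. Lemma A.2(b) and the definition of $b$ give
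$$b/\lambda-2\le y_\emptyset\le b/\lambda+1.\tag{1}$$
Define $\ell(L)=y_L+v(L)$. Our goal is to show that $\ell$ is constant on sets of value at most $y_\emptyset$.

**Lemma A.4.** *Let $o\notin L$ have value $x\ge1$.*

*(a) $\ell(L+o)\ge\ell(L)$.*

*(b) If $y_L\ge x$, then $y_{L+o}<y_L$.*

*(c) If $v(L)\le b/\lambda-2$ and all values in $L$ are at most $\mu$, where $\mu\ge1$, then $\ell(L)\le b/\lambda+\mu$.*

*Proof.* Put $y=y_L$ and $y'=y_{L+o}$.

(a) If $y'+x<y$, price $o$ strictly between $\Pi(y',y'+x]$ and $\Pi(y-x,y]$. Whether or not she takes $o$, an exchange between $o$ and $x$ dust items contradicts (M2).

(b) Price $o$ at $\lambda x$. By (M2), she takes it when the stock is priced above $\lambda$, and leaves it when the stock is priced below $\lambda$. The outcomes differ, so Lemma A.3 gives $y'<y$.

(c) Price each $z\in L$ at $\lambda v(z)$ and the stock above $\lambda$. Suppose that she takes $L'\subseteq L$. By (a) and (1), $y_{L'}\ge v(L)-v(L')$, so (M2) forces $L'=L$. Her excess is then at least $\lambda(\ell(L)-\mu)$. ∎

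We first obtain constancy of $\ell$ on four sets for an auxiliary agent, and then transfer it to our agent.

**Lemma A.5.** *Let $o,o'$ be items and let $x\ge1$. There is an auxiliary agent who values them at $x$ and $x+1$, and a set $R$ of new items, such that her function $\ell$ is constant on $R$, $R+o$, $R+o'$ and $R+o+o'$.*

*Proof.* Choose an auxiliary agent with a very large budget. Let $R_t=\{e_1,\dots,e_t\}$ consist of new items of value $\mu=x+2$. By Lemma A.4 and (1), the integer $\sum_{G\subseteq\{o,o'\}}\ell(R_t\cup G)$ is nondecreasing in $t$, and for $t\le4\mu+9$ it lies in an interval of length $4(\mu+2)$. Hence for some $t$, adding $e=e_{t+1}$ changes none of its four terms. Put $R=R_t$.

Let $(L,z)$ be one of $(R,o)$, $(R,o')$ and $(R+o,o')$. Write $V=v(z)$, $y=y_L$ and $d=\ell(L+z)-\ell(L)$. Lemma A.4 gives $0\le d<V<\mu$. Suppose that $d\ge1$. With $L$ free, offer $z$ and $e$ at prices satisfying
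$$\Pi(y-V-\mu+d,\;y-\mu+d]<p_z<\Pi(y-V,\;y],$$
$$\Pi(y-\mu,\;y-V]<p_e-p_z<\Pi(y-\mu+d,\;y-V+d].$$
Such prices exist because $\pi$ is strictly increasing. Each possible outcome admits a cheaper bundle of equal value, obtained by the change below and an adjustment of dust.

| Items taken | Dust taken | Change |
|---|---|---|
| neither | $y$ | add $z$ |
| $z$ | $y-V+d$ | replace $z$ by $e$ |
| $e$ | $y-\mu$ | replace $e$ by $z$ |
| both | $y-V-\mu+d$ | drop $z$ |

This contradicts (M2), so $d=0$. ∎

**Lemma A.6.** *If $v(L)\le y_\emptyset$, then $y_L=y_\emptyset-v(L)$.*

*Proof.* It suffices to show that $y_{L+o}=y_L-v(o)$ whenever $v(o)\le y_L$. We use induction on $v(o)$. Value 1 is covered by Lemma A.4(a,b).

Let $v(o')=x+1\le y_L$, and take a new item $o$ of value $x$, so that $y_{L+o}=y_L-x\ge1$. Form a market with our agent and the auxiliary agent of Lemma A.5. The sets $L$ and $R$ are free and private, and $o,o'$ are free.

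Let $a$ be the auxiliary agent's dust demand when she holds $R+o$. Her demands with neither item, with $o'$, and with both are $a+x$, $a-1$ and $a-x-1$. For a small $\kappa>0$, price her $a$-th dust item at $\lambda$, the earlier ones below $\lambda-\kappa$, and the later ones above $\lambda+\kappa$. Price our agent's stock within $(\lambda-\kappa,\lambda+\kappa)$.

If one agent held both items, transferring $o$ and adjusting each agent's dust by $x$ would lower the cost. So each holds one. Exchanging the two items trades one dust item of our agent against one of price $\lambda$. By (M2), our agent holds $o'$ when her stock is priced above $\lambda$, and $o$ when it is priced below $\lambda$.

Lemma A.3 now gives $y_{L+o'}<y_{L+o}=y_L-x$, and Lemma A.4(a) gives $y_{L+o'}\ge y_L-x-1$. ∎

We return to the original units of value. Given $0<\beta<U$ with $U\ge1$, and $0<\varepsilon\le1$, the *graded stock* has $\lceil2U/\delta\rceil$ dust items of value $\delta$, with prices
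$$\pi_t=\frac{\delta b}{2U}\Big(\frac{4U}\beta\Big)^{t\delta/\varepsilon}.$$

**Lemma A.7.** *Let $\delta$ be small enough in terms of $\beta,U,\varepsilon$. Suppose that an agent has the graded stock, all her values are multiples of $\delta$, and her utility in the outcome is $u\ge\beta$. Then she takes $y\le\varepsilon/\delta$ dust items. If also $u\le U$, then $y\ge1$, and $\pi_y$ and $\pi_{y+1}$ lie between $(1-\varepsilon)\delta b/u$ and $(1+\varepsilon)\delta b/u$.*

*Proof.* By (M1), we may assume that she is alone and that her non-dust bundle $L$ is free. We show that
$$\pi_{y-2}<\frac{\delta b}{u-2\delta}\ \text{ if }y\ge4,\qquad\quad\pi_{y+3}>\frac{\delta b}{u+3\delta}\ \text{ if }y+3\le M.\tag{2}$$
For the first inequality, take a generic $\lambda$ with $b/\lambda\in(u/\delta-2,\,u/\delta-1)$. By (1) and Lemma A.6, $y-3\le y_L(\lambda)<y$, so Lemma A.3 rules out $\pi_{y-2}>\lambda$. For the second, take $b/\lambda\in(u/\delta+2,\,u/\delta+3)$. Then $y<y_L(\lambda)\le y+3$, so Lemma A.3 rules out $\pi_{y+3}<\lambda$.

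The price per unit of value grows from $b/(2U)$ at $t\delta=0$ to $2b/\beta$ at $t\delta=\varepsilon$, and the ratio of consecutive prices tends to 1 as $\delta\to0$. For small $\delta$, the first inequality in (2) thus gives $y\delta\le\varepsilon$. If $u\le U$, the second gives $y\ge4$, and the two together give the price estimates. ∎

### A.4 Cyclic Monotonicity

Let $J$ be a market in which every agent has a graded stock as in Lemma A.7, and free private items worth at least $\beta$ in total. Let $z_1,\dots,z_T$, with $T\ge2$, be further items, each valued by someone. Assume that all values are multiples of $\delta$. Assume also that each agent values the non-dust items of $J$, together with any one $z_t$, at most $U-1$. Let $J_t$ be $J$ with $z_t$ added as a free item, with indices taken modulo $T$.

**Lemma A.8.** *For each $t$, let $B^t$ be an allocation in $J_{t+1}$ that makes every agent at least as well off as $A^t=D(J_t)$. Then $\sum_t(p(B^t)-p(A^t))\ge0$.*

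The idea is to add light agents who absorb all but one of the $z_t$, and whose spending depends in a prescribed way on which one they release. If the sum were negative, every choice would violate (M2).

*Proof.* Put $c_t=p(B^t)-p(A^t)$, and suppose that $\sum_tc_t=-T\sigma<0$. Choose numbers $a_t\ge1$ with $c_t+a_t-a_{t+1}=-\sigma$, and let $\bar a=\max_ta_t$.

Let $C$ be the total price of all dust in $J$, and let $\tau>0$ be smaller than every dust price. Choose a weight whose budget $b$ is below $\tau$. Choose $0<\eta\le1/10$ with $4\eta\bar a<\sigma/2$. Put $P(d)=\frac b2\log(1+d)$, and choose an integer $X\ge10/\eta$ with
$$P(X)>C+\tau+5\bar a.\tag{3}$$
Finally, choose a unit $\delta'$ dividing 1 that is small enough for Lemma A.7 with parameters $(1,X+10,\eta)$, and such that $q=b\delta'/X\le\min\{1,\sigma/4\}$.

**Guards.** Take any new agent with the chosen weight. Give her a free private item of value 1 and the graded stock with the parameters just chosen. Offer her one private item of each value $d\in\{\delta',2\delta',\dots,X\}$, at price $P(d)$. We claim that she takes the item of value $X$.

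Suppose not. If she took two or more of the offered items, she could raise the largest by $\delta'$ and lower the smallest by $\delta'$, which is cheaper by strict concavity. So she takes at most one, of value $d<X$, where $d=0$ means none. Raising it by $\delta'$ costs at most $b\delta'/(2+2d)$. Dropping a dust item saves at least $(1-\eta)b\delta'/(1+d+\eta)$, which is more. This contradicts (M2) and proves the claim.

Since $P(X)>b$, the other offered items that she takes cost at most $b$ in total. By subadditivity of $P$, they are worth less than 7. Make them free and delete the unsold offered items. By (M1), she still takes the item of value $X$, her *fallback*. We call an agent with these free items, this stock and this fallback a *guard*.

**The tree.** Form a tree from $T$ paths that share one endpoint, the center. Path $t$ has $\lceil a_t/q\rceil$ edges and ends at $z_t$. The other vertices are new items. Every vertex has price $\tau$.

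Put a guard on each edge. She values the endpoint nearer the center at $X+\delta'$ and the other endpoint at $X$. Add all of this to $J$, and consider the outcome.

Each guard holds exactly one of her two endpoints and her fallback. Holding none contradicts (M1) and her construction, and holding two gives excess at least $\tau>b$. Her utility lies in $[X,X+10]$. By Lemma A.7, her last dust item and her next one both have prices between $(1-2\eta)q$ and $(1+2\eta)q$.

Suppose that some guard holds her fallback. Start at one of her endpoints. As long as the current vertex is held by a guard, cross that guard's edge. This walk never backtracks, so it ends at a vertex held by no guard. Shift the items back along the walk, and let the first guard drop her fallback.

Compensating the guards on the walk with dust costs at most $2(1+2\eta)(\bar a+q)\le5\bar a$. The final vertex costs $\tau$ if it was unsold. If an agent of $J$ held it, her unsold dust compensates her at cost at most $C$. By (3), this contradicts (M2).

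Thus the guards hold all vertices but one, and each guard holds the endpoint farther from that vertex. If that vertex were not one of the $z_t$, it would be unsold. Shifting the guards so as to release a leaf farther out would then let them drop dust, contradicting (M2). So it is some $z_t$. This item is held by an agent of $J$, since otherwise one of them could take it in place of a dust item costing more than $\tau$. By (M1), the agents of $J$ receive $A^t$.

**The improvement.** Give these agents $B^t$, and shift the guards so as to release $z_{t+1}$ instead. Each guard on path $t$ buys one dust item, and each guard on path $t+1$ drops one. Nobody is worse off, and the cost changes by at most
$$c_t+(1+2\eta)(a_t+q)-(1-2\eta)a_{t+1}\le-\sigma+4\eta\bar a+2q<0.$$
This contradicts (M2). ∎

### A.5 Completing the Proof

Let the instance and $B$ be as in Theorem 4.1(b), and write $b_i=g(w_i)$.

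**Perturbing the values.** Scale each value $v_i(o)$ with $o\notin B_i$ down slightly. This makes $B$ the unique maximizer. Indeed, another maximizer could move items only to agents who value them at zero, whereas their owners in $B$ value them positively. By a further small change that preserves uniqueness, make all values positive rationals such that each agent values distinct bundles differently.

For $S\subseteq O$ and $\boldsymbol\beta\in\mathbb R_{>0}^N$, define
$$\Phi_S(\boldsymbol\beta)=\max_A\sum_ib_i\log(\beta_i+v_i(A_i)),$$
where $A$ ranges over complete allocations of $S$. Call $\boldsymbol\beta$ *tie-free* if, for every $S$, distinct allocations give distinct sums.

The difference of two such sums is constant or strictly monotone in each coordinate, and is strictly monotone in at least one. Hence tie-free vectors form a dense open set. Moreover, if $\boldsymbol\beta$ is tie-free, then so is $\boldsymbol\beta+x\mathbf e_i$ for all but finitely many $x\ge0$.

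Fix a small rational tie-free $\boldsymbol\beta^0$ at which $B$ attains $\Phi_O$. Put $\beta=\min_i\beta^0_i$ and $U=1+\max_i(\beta_i^0+v_i(O))$. For each positive integer $\nu$, give every agent the graded stock with parameters $(\beta,U,1/\nu)$. Use a common unit $\delta_\nu\le1/\nu$ that is small enough for Lemma A.7 and divides all values and all $\beta_i^0$.

**Claim.** *Let $S\subseteq O$. For infinitely many $\nu$, let $J^\nu$ consist of the free items $S$, the $\nu$-th stocks, and free private items whose values are multiples of $\delta_\nu$. Suppose that agent $i$'s free private items have total value $\beta_i^\nu\in[\beta_i^0,\ \beta_i^0+v_i(O\setminus S)]$, and that $\boldsymbol\beta^\nu$ converges to a tie-free $\boldsymbol\beta$. Then for all large $\nu$, the outcome $D(J^\nu)$ divides $S$ by the allocation attaining $\Phi_S(\boldsymbol\beta)$.*

We use induction on $|S|$; the empty set is trivial. If the claim fails for $S$, then along a subsequence some $o\in S$ goes to an agent $i$, while the optimal allocation gives it to $j\ne i$. For $k\in\{i,j\}$, put
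$$G_k=\Phi_{S\setminus\{o\}}(\boldsymbol\beta+v_k(o)\mathbf e_k)-\Phi_{S\setminus\{o\}}(\boldsymbol\beta).$$
Since the optimum is unique, $G_j>G_i$.

Let $T_k=v_k(o)/\delta_\nu$. For $1\le t\le T_k$, let $z_{k,t}$ be a new item, private to $k$, of value $t\delta_\nu$. Let $u^\nu_{k,t}$ be agent $k$'s utility in the outcome when $z_{k,t}$ replaces $o$ in $J^\nu$.

Fix $x\in(0,v_k(o))$ such that $\boldsymbol\beta+x\mathbf e_k$ is tie-free, and take $t=\lceil x/\delta_\nu\rceil$. Dust contributes at most $1/\nu$ to any utility, so the induction hypothesis gives
$$\frac{b_k}{u^\nu_{k,t}}\longrightarrow\frac{d}{dx}\Phi_{S\setminus\{o\}}(\boldsymbol\beta+x\mathbf e_k).$$
The left side is at most $b_k/\beta$. By bounded convergence,
$$\sum_{t=1}^{T_k}\frac{\delta_\nu b_k}{u^\nu_{k,t}}\longrightarrow G_k.\tag{4}$$

Apply Lemma A.8 to $J^\nu$ without $o$, and to the cycle
$$o,\ z_{i,T_i},\ z_{i,T_i-1},\ \dots,\ z_{i,1},\ z_{j,1},\ z_{j,2},\ \dots,\ z_{j,T_j},\ o.$$
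The first and last steps cost nothing, since the holder exchanges two items of equal value. In each step leaving an item $z_{i,t}$, agent $i$ is compensated with one more dust item. In each step from $z_{j,t}$ to $z_{j,t+1}$, agent $j$ drops one dust item. By Lemma A.7, the total change in cost is at most
$$\Big(1+\frac1\nu\Big)\sum_{t=1}^{T_i}\frac{\delta_\nu b_i}{u^\nu_{i,t}}-\Big(1-\frac1\nu\Big)\sum_{t=1}^{T_j-1}\frac{\delta_\nu b_j}{u^\nu_{j,t}}.$$
By (4), this tends to $G_i-G_j<0$, contradicting Lemma A.8. The claim follows.

Finally, apply the claim with $S=O$ and one private item of value $\beta_i^0$ for each agent $i$. For large $\nu$, the outcome divides $O$ according to $B$. Delete the unsold dust and make the allocated dust free. By (M1) and (M0), $f$ returns this allocation on the resulting instance. Agent $i$'s added private items are worth at most $\beta_i^0+1/\nu$. This quantity and the changes to the original values can be made arbitrarily small, which proves Theorem 4.1(b). ∎
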